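# Sum-Capacity of Balanced Uniformly Weak Fading Interference Channels at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum-capacity is determined exactly, below a positive signal-to-noise ratio (SNR) threshold, for two-sided ergodic fading Gaussian interference channels (IFCs) with finitely many states, perfect state information at all nodes, and weak cross gains that satisfy a balance condition. The condition defines an open set containing every real symmetric uniformly weak IFC. Gaussian codebooks with interference treated as noise are shown to be optimal, provided that code symbols may be correlated across fading states. The resulting formula is a supremum over covariance matrices of unbounded size. For nonnegative real gains, boundary cases aside, a test on pairs of states decides whether separable coding is optimal for all small per-state power budgets. For a family of two-state IFCs with per-state budgets, the sum-capacity is found in closed form. It is achieved by interference alignment and strictly exceeds the single-letter Han-Kobayashi sum-rate with arbitrary inputs and time-sharing.

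## I. Introduction

An ergodic fading IFC is a collection of parallel sub-channels, one per fading state. Sankar, Shang, Erkip, and Poor [1] found its sum-capacity for the ergodic very strong, uniformly strong, uniformly mixed, and one-sided uniformly weak (UW) sub-classes. Sankar, Erkip, and Poor [2] unified the two-sided results with a Han-Kobayashi (HK) scheme [3], [4] that spreads each message over all states but draws independent code symbols in each. They left open the sum-capacity of two-sided UW IFCs. Such channels are separable under noisy interference [5], and some are inseparable because of rate splitting [6].

For non-fading IFCs with cross amplitudes $a$ and $b$, the noisy interference regime [7]–[9] reduces at low SNR to $a+b<1$. Tan and Jafar [10] recently proved that ignoring interference is optimal in a larger regime, which reduces to $a^2+b^2<1$. Beyond this circle time division does better (see [11]), and the Gaussian rate is not concave in the input covariances. There, Wydaeghe [12] proved the optimality of Gaussian signaling on complementary subspaces for specially designed channels in which each pair of users has one cross gain near zero and the other near one. Gaussian optimality cannot be taken for granted. Non-Gaussian inputs can beat i.i.d. Gaussian inputs when interference is ignored [13], and at high SNR they can beat every Gaussian HK scheme [14].

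In this paper, we prove that Gaussian inputs achieve the exact low-SNR sum-capacity for an open class of finite-state UW IFCs, which we call *balanced*. The states may lie on either side of the circle, and the converse does not need to know the optimal covariances. This matters because those covariances may couple different states. We obtain a separability test, and an exactly solved family in which the scheme of [2] remains strictly suboptimal even with non-Gaussian inputs and time-sharing.

Coding over paired states is due to Cadambe and Jafar [15] and Nazer *et al.* [16], whose gains concern three or more users. HK coding is known to be suboptimal for some discrete channels [17], whereas correlation in time does not help Gaussian HK coding without fading [18]. Our converse studies a maximizing input law, in the spirit of [19]. It uses multiplicative perturbations as in [20], with the linear tilts of stochastic localization [21]. Controlling a Stein-type identity by a Poincaré inequality follows [22], and capping covariance eigenvalues also appears in [12].

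Section II gives the model and Section III the scheme and results. Section IV proves an extremal inequality, from which Section V derives the theorems. Section VI concludes.

## II. Channel Model

The output is $\mathbf Y=\mathbf{HX}+\mathbf Z$, with unit-variance circularly symmetric complex Gaussian noise. The fading process is stationary and ergodic and is known instantaneously at all nodes. It takes $M$ values, with probabilities $\pi_s>0$ and nonzero direct gains $h_{k,k}(s)$. Absorbing these gains into the inputs gives, in state $s$,
$$Y_1=X_1+a_sX_2+Z_1,\qquad Y_2=b_sX_1+X_2+Z_2,$$
where $a_s=h_{1,2}(s)/h_{2,2}(s)$ and $b_s=h_{2,1}(s)/h_{1,1}(s)$. The IFC is UW if $|a_s|,|b_s|<1$ for all $s$. Define
$$\theta_s=\max\{|a_s|^2,\ |b_s|^2,\ \min(|a_s|,|b_s|)\},\qquad \sigma=\min_s\big(1-\theta_s-|a_s-b_s^*|\big).\tag{1}$$
The IFC is *balanced* if $\sigma>0$, which implies that it is UW. For nonnegative real gains, the condition is $|a_s-b_s|<1-\max(a_s,b_s)^2$ for all $s$. It holds whenever $a_s=b_s<1$.

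The *policy* $\underline p$ of a length-$n$ code has entries $p_k(s)$, the expected energy of $X_k$ in state $s$ divided by $n\pi_s$. It must lie in a set $\mathcal P$, defined by either

- an average constraint, $\sum_s\pi_sp_k(s)/|h_{k,k}(s)|^2\le\overline P_k$, or
- a per-state constraint, $p_k(s)\le\overline p_k(s)$.

All budgets are positive. We write $\mathrm{snr}(\mathcal P)$ for the largest entry of any policy in $\mathcal P$, and $C_{\rm sum}$ for the sum-capacity. Logarithms are natural, and $j=3-k$ throughout.

A *block* consists of $n_s$ uses of each state $s$, with $n=\sum_s n_s$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and scale so that the noise is $Z\sim\mathcal N(0,I)$. Let $E_s$ project onto the state-$s$ coordinates, and let $A_1$ and $A_2$ multiply these coordinates by $b_s$ and $a_s$, respectively. Then
$$V_k=A_kX_k+Z,\qquad Y_k=X_k+V_j .$$
An input with covariance $K_k$ has energy $e_s(K_k)=\frac12\operatorname{tr}E_sK_k$ in state $s$. Gaussian inputs with covariances $K=(K_1,K_2)$ give $\sum_kI(X_k;Y_k)=R(K)$, where
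$$R(K)=\frac12\sum_k\log\frac{\det(I+K_k+A_jK_jA_j^T)}{\det(I+A_jK_jA_j^T)}.$$

## III. Achievable Scheme and Main Results

Each transmitter sends a Gaussian vector over each block, and both receivers ignore interference. Define
$$S_{\rm joint}(\underline p)=\sup\Big\{R(K)/N:\ n_s\le N\pi_s,\ \ e_s(K_k)\le N\pi_sp_k(s)\ \text{ for all }k,s\Big\},\tag{2}$$
where the supremum is over blocks, covariances, and real $N>0$.

**Proposition 1.** *The sum-rate $S_{\rm joint}(\underline p)$ is achievable for every $\underline p\in\mathcal P$.*

*Proof:* Assign successive occurrences of each state to successive blocks. By ergodicity, $m$ channel uses complete $(1-o(1))m/N$ blocks with high probability. Use Gaussian random codes over these blocks. Each symbol is fixed by the message and its place in a block, so future states need not be known. ∎

**Theorem 2.** *For a balanced IFC there is $\epsilon_0>0$, depending only on $\sigma$ and $M$, such that $\mathrm{snr}(\mathcal P)\le\epsilon_0$ implies*
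$$C_{\rm sum}=\sup_{\underline p\in\mathcal P}S_{\rm joint}(\underline p).$$

*Separable coding* uses an arbitrary independent code in each sub-channel. The *HK sum-rate* is that of the single-letter region [4], conditioned on the state and a time-sharing variable, with arbitrary auxiliary and input laws. It includes the scheme of [2].

For nonnegative real gains, put
$$\gamma_{ss'}=a_sa_{s'}+b_sb_{s'},\qquad \mu_s=\sqrt{(\gamma_{ss}-1)^+},$$
$$S_s(p_1,p_2)=\begin{cases}\log\big(1+\frac{p_1}{1+a_s^2p_2}\big)+\log\big(1+\frac{p_2}{1+b_s^2p_1}\big),&\gamma_{ss}<1,\\[2pt] \log(1+p_1+p_2),&\gamma_{ss}>1.\end{cases}$$
These are the sum-rates of ignoring interference and of time division. Let $S_{\rm sep}=\max_{\underline p\in\mathcal P}\sum_s\pi_sS_s(p_1(s),p_2(s))$.

**Theorem 3.** *Consider a balanced IFC with $a_s,b_s\ge0$ and $\gamma_{ss}\ne1$ for all $s$. There is $\epsilon_1>0$, depending only on the $a_s$ and $b_s$, such that the following hold when $\mathrm{snr}(\mathcal P)\le\epsilon_1$.*

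*(a) The best separable sum-rate and the HK sum-rate both equal $S_{\rm sep}$.*

*(b) If $\gamma_{ss'}<1+\mu_s\mu_{s'}$ for all $s\ne s'$, then $C_{\rm sum}=S_{\rm sep}$.*

*(c) If $\gamma_{ss'}>1+\mu_s\mu_{s'}$ for some $s\neq s'$, there are $q_1,\dots,q_M>0$ such that $C_{\rm sum}>S_{\rm sep}$ under the per-state budgets $\overline p_k(s)=\delta q_s$, for all small $\delta>0$.*

**Theorem 4.** *Consider two equiprobable states with $a_s=b_s$ and $1/\sqrt2<a_1<a_2<1$. There is $\epsilon_2>0$, depending only on $a_1,a_2$, such that the following hold when $0<q_2<q_1\le\min(\epsilon_2,\ q_2a_2/a_1)$.*

*(a) Under the per-state budgets $\overline p_k(s)=q_s$,*
$$C_{\rm sum}=\log(1+q_1+q_2).$$
*The HK and separable sum-rates equal $\frac12\log(1+2q_1)+\frac12\log(1+2q_2)$, which is strictly smaller.*

*(b) With $|h_{k,k}(s)|^2=1+2q_s$ and the average budgets $\overline P_k=\frac12\sum_sq_s/(1+2q_s)$, the HK and separable sum-rates have the same value as in (a), and are again strictly below $C_{\rm sum}$.*

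**Remark 5.** These are equalities at positive SNR, not wideband expansions. The threshold is small, however: the proof gives $\epsilon_0=e^{-CM}$ with $C$ depending on $\sigma$. No bound is claimed on the block size needed in (2).

## IV. An Extremal Inequality

Fix a block of a balanced IFC and a number $\lambda\in(0,1]$. Let $\Lambda_k=\sum_s\nu_k(s)E_s$, with all $\nu_k(s)\ge1/(1+\lambda)$. Put
$$\mathcal L(K)=R(K)-\tfrac12\sum_k\operatorname{tr}\Lambda_kK_k,\qquad G=\sup_K\mathcal L(K).$$

**Proposition 6.** *There is $\lambda_0\in(0,1]$, depending only on $\sigma$ and $M$, such that for $\lambda\le\lambda_0$ and all independent pairs $(U_1,X_1)$, $(U_2,X_2)$ with $\mathbb E|X_k|^2<\infty$,*
$$\sum_k\Big[I(X_k;Y_k|U_1,U_2)+I(U_k;V_k)-\tfrac12\mathbb E\,X_k^T\Lambda_kX_k\Big]\le G.\tag{3}$$

We normalize differential entropy so that $h(Z)=0$. The $L^2$ norm of a random variable or vector is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We use the following standard facts.

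1. Let $O=LX+Z$ with $\mathbb E|X|^2<\infty$. Its score is $\rho=\nabla\log p(O)=-\mathbb E[Z|O]$. The gradient of $h(O)$ in $L$ is $-\mathbb E[\rho X^T]$. Adding independent $\mathcal N(0,\delta vv^T)$ noise changes $h(O)$ at rate $\frac12\|v^T\rho\|^2$ [23].
2. The entropy $h(LX+Z)$ is continuous under weak convergence of $X$ with bounded second moments [19].
3. We have $\operatorname{Var}\psi(Z)\le\|\nabla\psi(Z)\|^2$. Also $D(p\,\|\,\phi)\le\frac12\|\Sigma\|_{\rm op}\,\mathbb E_p|\nabla\log(p/\phi)|^2$ for $\phi=\mathcal N(0,\Sigma)$ [24].
4. If $g$ is concave, so is $K\mapsto\operatorname{tr}g(K)$. If $g$ is Lipschitz, so is $K\mapsto g(K)$ in $\|\cdot\|_F$, with the same constant.

Define
$$\chi(x)=\int_0^x\Big(\frac1{1+\lambda}-\frac1{1+y}\Big)^+dy\ \ge\ \frac{((x-\lambda)^+)^2}{4(1+x)}.\tag{4}$$

**Lemma 7.** *Lowering to $\lambda$ all eigenvalues of $K_1,K_2$ that exceed $\lambda$ increases $\mathcal L$ by at least $\frac12\sum_k\operatorname{tr}\chi(K_k)$.*

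*Proof:* With $N_k=A_kK_kA_k^T$,
$$2\nabla_{K_k}R=(I+K_k+N_j)^{-1}-A_k^T\big[(I+N_k)^{-1}-(I+N_k+K_j)^{-1}\big]A_k.\tag{5}$$
Hence $2\nabla_{K_k}\mathcal L\preceq(I+K_k)^{-1}-(1+\lambda)^{-1}I$. Integrate while lowering one eigenvalue at a time. ∎

Let $\varphi_0(x)=\log(1+x)-\frac14\log(1+2x)$. Then $0<\varphi_0'\le\frac12$ and $-2x\le\varphi_0''(x)\le0$.

**Lemma 8.** *If $X,X'$ are i.i.d. and centered with covariance $K$, then*
$$2h(X+Z)-\tfrac12h(X+X'+Z)\le\operatorname{tr}\varphi_0(K).$$

*Proof:* Let $e_\tau$ be the conditional mean of $X$ given $O=\sqrt\tau X+Z$, minus the best linear estimate. By Fact 1,
$$\mathsf D(X):=\tfrac12\log\det(I+K)-h(X+Z)=\tfrac12\int_0^1\|e_\tau\|^2d\tau .$$
Moreover $(I+\tau K)e_\tau=\mathbb E[X-\sqrt\tau KZ\,|\,O]$. Define $e_\tau^+$ in the same way for $X+X'$ and $O^+=O+\sqrt\tau X'$. By symmetry and the independence of $X'$,
$$(I+2\tau K)e^+_\tau=2\,\mathbb E[X-\sqrt\tau KZ\,|\,O^+]=2(I+\tau K)\,\mathbb E[e_\tau|O^+].$$
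Thus $\|e_\tau^+\|\le2\|e_\tau\|$, so $\mathsf D(X+X')\le4\mathsf D(X)$. This is the claim. ∎

*Proof of Proposition 6:* We enlarge the left side of (3) to a functional whose maximizer satisfies a Poincaré inequality. Comparing first- and second-order optimality conditions then shows that the maximizer is nearly Gaussian outside its high-power directions. Those directions are shown to cost more than they gain. Below, $C$ denotes constants that depend only on $\sigma$, and we assume $\lambda\le\sigma/4$.

*Step 1: Relaxation.* Let $\varphi$ equal $\varphi_0$ on $[0,\lambda]$ and follow its tangent beyond $\lambda$. Then $\varphi$ is concave, $\varphi_0(x)\le\varphi(x)\le x/2$, and $\varphi'$ is $2\lambda$-Lipschitz. Put $\kappa=1+\sigma/2$. By (1), $\kappa\|A_k\|^2_{\rm op}\le1-\sigma/2$.

Let $T_1,T_2$ be independent random probability measures. Draw $X_k$ from $T_k$, and put $K_k=\mathbb EX_kX_k^T$. Let $(T_k',X_k')$ be an independent copy of $(T_k,X_k)$, and set $V_k^+=A_k(X_k+X_k')+Z$. Writing $T$ for all four measures, define
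$$\Phi=\sum_k\Big[h(Y_k|T)-(1+2\kappa)h(V_k|T)+\tfrac\kappa2h(V_k^+|T)-\mathcal C_k(K_k)\Big],$$
where $\mathcal C_k(K)=\frac12\operatorname{tr}\Lambda_kK-\kappa\operatorname{tr}\varphi(A_kKA_k^T)$.

In (3) we may center $X_k$. Take $T_k$ to be its conditional law given $U_k$. The chain rule and independence give $I(T;V_k^+)\le2I(U_k;V_k)$. Lemma 8 therefore yields
$$\operatorname{tr}\varphi(A_kK_kA_k^T)-2h(V_k|T)+\tfrac12h(V_k^+|T)\ge I(U_k;V_k).$$
So $\Phi$ is at least the left side of (3), and it suffices to prove $\sup\Phi\le G$.

*Step 2: Existence of a maximizer.* By data processing,
$$h(Y_k|T)-h(V_j|T)\le h(X_k+Z|T),\qquad h(V_k^+|T)\le2h(V_k|T).\tag{6}$$
Also
$$\Gamma_k:=2\nabla\mathcal C_k=\Lambda_k-2\kappa A_k^T\varphi'(A_kK_kA_k^T)A_k\succeq\tfrac\sigma4I .$$
Hence $\Phi\le\sum_k[\frac12\log\det(I+K_k)-\frac\sigma8\operatorname{tr}K_k]$, and $K_k$ is bounded along a maximizing sequence.

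The pairs formed by $T_k$ and its second moment are then tight. By Skorokhod representation we may assume that a subsequence converges almost surely. The entropies converge by Fact 2, and they are uniformly integrable because they grow at most logarithmically in the second moments. The costs are lower semicontinuous by Fatou's lemma, since $\mathcal C_k$ is increasing. Thus a maximizer exists, and we fix one. It has $\mathbb E[X_k|T]=0$, since otherwise centering would lower the cost without changing any entropy.

*Step 3: Optimality conditions.* The six observations $O\in\{Y_k,V_k,V_k^+\}$ have weights $\alpha_O=1$, $-(1+2\kappa)$, and $\kappa/2$, respectively. Each has the form $O=\sum_\ell L_\ell X_\ell+Z$, with one or two independent terms. Each term $\ell$ belongs to one user and inherits that user's notation. We abbreviate
$$\sum\nolimits^{(k)}=\sum_O\alpha_O\sum_{\ell\text{ in }O\text{ of user }k},\quad \mathbb E_O=\mathbb E[\,\cdot\,|O,T],\quad\psi_O=\log p(O|T),\quad\rho_O=\nabla\psi_O .$$

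Perturb $X_k$ by a linear map, and then by independent Gaussian noise. Fact 1 gives
$$\sum\nolimits^{(k)}\mathbb E[X_\ell\rho_O^T]L_\ell=-K_k\Gamma_k,\qquad W_k:=\Gamma_k-\sum\nolimits^{(k)}L_\ell^T\,\mathbb E[\rho_O\rho_O^T]L_\ell\succeq0.\tag{7}$$
Differentiation commutes with averaging over $T$ because $\mathbb E[|\rho_O|^2\,|\,T]\le2n$.

Next, take bounded functions $f_k(X_k,T_k)$ with $\mathbb E[f_k|T]=0$, and vectors $v_k$. Multiply $T_k$ by $1+\delta f_k$ and translate it by $-\delta v_k$. Up to translation, the density of $O$ is multiplied by $\mathbb E_O\prod_\ell(1+\delta f_\ell)$. The $\delta^2$ term of $h(O|T)$ is therefore
$$-\tfrac{\delta^2}2\Big\{\big\|\textstyle\sum_\ell\mathbb E_Of_\ell\big\|^2+2\,\mathbb E[f_\ell f_{\ell'}\psi_O]\Big\},$$
where the last term is present only if $O$ has two terms $\ell,\ell'$. The matrix $K_k$ changes by
$$\delta\,\mathbb E[f_kX_kX_k^T]+\delta^2\big(v_kv_k^T-v_k\mathbb E[f_kX_k]^T-\mathbb E[f_kX_k]v_k^T\big).$$
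We use this perturbation in two ways.

First, perturb only user $k$, giving $\delta$ a fair random sign that becomes part of $T_k$. The copy $T_k'$ has an independent sign, so all linear and mixed terms vanish. Maximality gives
$$\sum\nolimits^{(k)}\|\mathbb E_Of_\ell\|^2\ge B_k:=2v_k^T\Gamma_k\mathbb E[f_kX_k]-v_k^T\Gamma_kv_k.\tag{8}$$
This extends to $f_k\in L^2$ by density.

As observations of $X_k$, both $Y_j$ and $V_k^+$ are degraded versions of $V_k$. So (8) with $v_k=0$ implies $\kappa\|\mathbb E_{V_k}f_k\|^2\le\|f_k\|^2$. By duality, $\|\mathbb E[\psi|X_k,T]\|^2\le\|\psi\|^2/\kappa$ for every $\psi(V_k,T_k)\in L^2$ that is centered given $T$. Fact 3 then gives $\|\psi\|^2\le\|\psi\|^2/\kappa+\|\nabla\psi\|^2$. We obtain the Poincaré inequality
$$\|\psi^\circ\|\le C\|\nabla\psi\|,\tag{9}$$
where $\psi^\circ$ is $\psi$ minus its average over $V_k$ given $T$.

By truncation, (9) holds for all smooth integrable $\psi$ with $\|\nabla\psi\|<\infty$. The function may also depend on variables independent of $(T_k,V_k)$, which are held fixed in the average. Every two-term observation can be written as $O=L_\ell X_\ell+V$, where $V=L_{\ell'}X_{\ell'}+Z$ is a copy of $V_1$ or $V_2$. We apply (9) with respect to this $V$.

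Second, perturb both users with the same deterministic $\delta$, and average the values of $\Phi$ at $\pm\delta$. Since $\varphi'$ is $2\lambda$-Lipschitz,
$$\sum_O\alpha_O\Big\{\big\|\textstyle\sum_\ell\mathbb E_Of_\ell\big\|^2+2\,\mathbb E[f_\ell f_{\ell'}\psi_O^\circ]\Big\}\ge\displaystyle\sum_k\big(B_k-2\kappa\lambda D_k^2\big),\tag{10}$$
where, with $H$ ranging over symmetric matrices,
$$D_k=\big\|A_k\mathbb E[f_kX_kX_k^T]A_k^T\big\|_F=\sup_{\|H\|_F=1}\mathbb E\big[f_k\,(V_k^THV_k)^\circ\big].$$
We replaced $\psi_O$ by $\psi_O^\circ$ using $\mathbb E[f_{\ell'}|X_\ell,T]=0$. By (9), $\psi_O^\circ\in L^2$. Applying (9) twice gives
$$\|(V_k^THV_k)^\circ\|\le C\|HV_k\|\le C\|H\|_F.\tag{11}$$
Since $f_\ell$ and $f_{\ell'}$ are independent, (10) also extends to $f_k\in L^2$.

*Step 4: Light and heavy directions.* Fix $t\in[\lambda,1/48]$. Take all eigenvectors of $K_1$ and $K_2$ with eigenvalue above $t$. The *heavy* subspace is the complex span of their images under $E_1,\dots,E_M$. Let $\Pi$ project onto its orthogonal complement. Then $\Pi$ commutes with $E_s$, $A_k$, and $\Lambda_k$. Put
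$$\Pi_s=\Pi E_s,\quad K_k^0=\Pi K_k\Pi,\quad K_k^1=\Pi^\perp K_k\Pi^\perp,\quad\Delta_k=K_k-K_k^0,\quad\beta=\sum_k\operatorname{tr}K_k^1 .$$
We have $K_k^0\preceq tI$ and $\Pi\Delta_k\Pi=0$. Factoring $K_k=K_k^{1/2}K_k^{1/2}$ gives
$$\sum_k\|\Delta_k\Pi\|_F^2=\sum_k\|\Pi^\perp K_k\Pi\|_F^2\le t\beta.\tag{12}$$

We measure departure from a Gaussian law with covariance $K^0_\ell$ by
$$u_{O,\ell}=\mathbb E_O[X_\ell-K_\ell^0L_\ell^TZ]=\mathbb E_OX_\ell+K^0_\ell L_\ell^T\rho_O .$$
With $\Sigma_O=I+\sum_\ell L_\ell K_\ell^0L_\ell^T$, direct substitution gives
$$\rho_O=-\Sigma_O^{-1}O+r_O,\qquad r_O:=\Sigma_O^{-1}\sum_\ell L_\ell u_{O,\ell},\qquad\mathbb E[u_{O,\ell}O^T]=\Delta_\ell L_\ell^T.\tag{13}$$

For user $k$, denote $u_{O,\ell}$ by $u_k$, $\tilde u_k$, and $\hat u_k$ when $O$ is $Y_k$, $Y_j$, and $V_k$, respectively. Denote the two vectors for $V_k^+$ by $u_k^+$ and $u_k^{+\prime}$. By independence, $\tilde u_k$ and $u_k^+$ are conditional expectations of $\hat u_k$, and $u_k^{+\prime}$ has the law of $u_k^+$. Define
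$$y_{ks}=\|\Pi_su_k\|^2,\qquad z_{ks}=\|\Pi_s\hat u_k\|^2,\qquad\mathsf N=\sum_{k,s}(y_{ks}+z_{ks}),$$
$$\eta_{ks}=\big(z_{ks}-\|\Pi_s\tilde u_k\|^2\big)+\kappa\big(2z_{ks}-\tfrac12\|\Pi_s(u_k^++u_k^{+\prime})\|^2\big)\ \ge0 .$$
Using the complex inner product, let $\xi_s=\mathbb E[u_1^\dagger\Pi_s\tilde u_2]$ and $\xi_s'=\mathbb E[\tilde u_1^\dagger\Pi_su_2]$. Finally, let $\omega=\sum_k\operatorname{tr}K_k^0W_k\ge0$. Every term satisfies $\|\Pi u_{O,\ell}\|^2\le\mathsf N$ and $\|\Pi^\perp u_{O,\ell}\|^2\le\beta$, so
$$\|\Pi r_O\|^2\le4\mathsf N,\qquad\|r_O\|^2\le4(\mathsf N+\beta).\tag{14}$$

*Step 5: The first-order inequality.* By (7),
$$\sum\nolimits^{(k)}\mathbb E[u_{O,\ell}\rho_O^T]L_\ell=-\Delta_k\Gamma_k-K_k^0W_k.$$
Multiply by $\Pi$, take traces, and sum over $k$. The linear part of $\rho_O$ in (13) contributes zero because $\Pi\Delta_\ell\Pi=0$. Fact 4, applied to $\varphi'$, gives $\|\Pi^\perp\Gamma_k\Pi\|_F\le C\lambda\|\Delta_k\Pi\|_F$. Hence $|\operatorname{tr}\Pi\Delta_k\Gamma_k|\le Ct\beta$. Since $\|\Sigma_O^{-1}-I\|_{\rm op}\le2t$,
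$$\sum_O\alpha_O\Big\|\Pi\sum_\ell L_\ell u_{O,\ell}\Big\|^2+\omega\le Ct(\mathsf N+\beta).$$
Expanding the squares gives
$$\sum_s\Big[y_{1s}+y_{2s}-|b_s|^2\eta_{1s}-|a_s|^2\eta_{2s}+2\operatorname{Re}(a_s\xi_s+b_s^*\xi_s')\Big]+\omega\le Ct(\mathsf N+\beta).\tag{15}$$

*Step 6: The second-order inequalities.* Take $w_k=\Pi w_k$, $f_k=w_k^TX_k$, and $v_k=K_k^0w_k$. By (7),
$$\sum\nolimits^{(k)}\big(\|w_\ell^Tu_{O,\ell}\|^2-\|\mathbb E_Of_\ell\|^2\big)=-B_k-v_k^TW_kv_k.\tag{16}$$
Adding (8) and using data processing gives $\kappa\|w_k^T\hat u_k\|^2\le\|w_k^Tu_k\|^2+v_k^TW_kv_k$. Summing over an orthonormal basis of the range of $\Pi_s$, we obtain
$$z_{ks}\le y_{ks}+\omega_{ks},\qquad\omega_{ks}:=\operatorname{tr}\Pi_sK_k^0W_kK_k^0\ge0,\qquad\sum_{k,s}\omega_{ks}\le t\omega.\tag{17}$$

Now consider a two-term observation $O=L_\ell X_\ell+V$, and let $\hat u$ be the vector associated with $V$. Write
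$$f_{\ell'}=w_{\ell'}^T(X_{\ell'}-K^0_{\ell'}L_{\ell'}^TZ)+(L_{\ell'}v_{\ell'})^TZ.$$
Condition the first part on $(V,X_\ell,T)$, and integrate the second by parts in $Z$. This gives
$$\mathbb E[f_\ell f_{\ell'}\psi_O^\circ]=\mathbb E[f_\ell\,(w_{\ell'}^T\hat u)\,\psi_O^\circ]+\mathbb E[f_\ell\,(L_{\ell'}v_{\ell'})^T\rho_O].$$
Consequently,
$$\mathbb E[\mathbb E_Of_\ell\ \mathbb E_Of_{\ell'}]+\mathbb E[f_\ell f_{\ell'}\psi_O^\circ]=\mathbb E[(w_\ell^Tu_{O,\ell})(w_{\ell'}^Tu_{O,\ell'})]+\Xi_O,$$
where
$$\Xi_O=\mathbb E\big[(w_{\ell'}^T\hat u)\big(f_\ell\psi_O^\circ-(L_\ell v_\ell)^T\nabla\psi_O\big)\big].$$
The same integration by parts, together with $\mathbb EV_k=0$ and (11), gives $D_k\le C\|w_k^T\hat u_k\|$. Set $\Xi_O=0$ for one-term observations. Then (10) and (16) yield
$$\sum_O\alpha_O\Big\{\big\|\textstyle\sum_\ell w_\ell^Tu_{O,\ell}\big\|^2+2\Xi_O\Big\}\ge-\displaystyle\sum_k\big(v_k^TW_kv_k+C\lambda\|w_k^T\hat u_k\|^2\big).\tag{18}$$

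Let $c_s$ be whichever of $a_s$ and $b_s^*$ has smaller modulus. We average (18) over an independent random pair $(w_1,w_2)$ with
$$\mathbb E\,w_kw_k^T=\sum_s\theta_s\Pi_s,\qquad\mathbb E\,w_1w_2^T=\sum_sc_s\Pi_s,$$
where $c_s$ acts by complex multiplication. Such a pair exists because $|c_s|\le\theta_s$. For each two-term observation, $\Omega=\mathbb E\,w_\ell w_{\ell'}^T$ is a contraction with $\Omega=\Pi\Omega\Pi$.

To bound $\Xi_O$, split $\psi_O=-\frac12O^T\Sigma_O^{-1}O+\psi_1$, so that $\nabla\psi_1=r_O$. By independence and (13), the quadratic part contributes
$$-(L_\ell\Delta_\ell w_\ell)^T\,\Sigma_O^{-1}L_{\ell'}\Delta_{\ell'}w_{\ell'}.$$
By (12), its average has modulus at most $t\beta$. The average contribution of $\psi_1$ is
$$\mathbb E\big[(X_\ell^T\Omega\hat u)\,\psi_1^\circ\big]-\mathbb E\big[r_O^TL_\ell K_\ell^0\Omega\hat u\big].$$
Since $X_\ell$ and $\hat u$ are independent and $K_\ell^0\preceq tI$, we have $\|X_\ell^T\Omega\hat u\|^2\le t\mathsf N$. By (9) and (14), this contribution has modulus at most $C\sqrt{t\mathsf N(\mathsf N+\beta)}$. Thus the average of (18) gives
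$$\sum_s\Big[\theta_s(y_{1s}+y_{2s}-\eta_{1s}-\eta_{2s})+2\operatorname{Re}\,c_s(\xi_s+\xi_s')\Big]\ge-t\omega-C\mathsf E,\tag{19}$$
where $\mathsf E=\sqrt{t\mathsf N(\mathsf N+\beta)}+t(\mathsf N+\beta)$.

*Step 7: The light directions are nearly Gaussian.* Subtract (19) from (15). The $\eta$ terms have nonnegative coefficients and can be dropped. By (17),
$$2|\xi_s|\le y_{1s}+z_{2s}\le y_{1s}+y_{2s}+\omega_{2s},\qquad 2|\xi_s'|\le y_{1s}+y_{2s}+\omega_{1s}.$$
The balance condition gives $|a_s-c_s|+|b_s^*-c_s|\le1-\theta_s-\sigma$. Therefore
$$\sigma\sum_{k,s}y_{ks}+(1-2t)\omega\le C\mathsf E .$$
By (17) the left side is at least $\sigma\mathsf N/2$. The right side is at most $\sigma\mathsf N/4+Ct(\mathsf N+\beta)$. Hence there is $t_0\le1/48$, depending only on $\sigma$, such that
$$\mathsf N\le Ct\beta\qquad\text{for all }t\in[\lambda,t_0].\tag{20}$$

*Step 8: Bounding the functional.* Use the chain rule,
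$$h(O|T)=h(\Pi^\perp O|T)+h(\Pi O|\Pi^\perp O,T).$$
The last term is $\frac12\log\det\Sigma_O$ minus a conditional divergence from the corresponding Gaussian. The relative score is $\Pi r_O$, so by Fact 3 and (14) this divergence lies in $[0,C\mathsf N]$. By concavity, deleting the off-diagonal blocks of $K_k$ cannot decrease $\operatorname{tr}\varphi(A_kK_kA_k^T)$. Thus
$$\operatorname{tr}\varphi(A_kK_kA_k^T)\le\operatorname{tr}\varphi(A_kK_k^0A_k^T)+\tfrac12\operatorname{tr}A_kK_k^1A_k^T .$$

The light part of $\Phi$ is therefore at most
$$\mathcal L(K^0)+\kappa\sum_k\operatorname{tr}(\varphi-\varphi_0)(A_kK_k^0A_k^T)+C\mathsf N.$$
By (4), $(\varphi-\varphi_0)(x)\le t((x-\lambda)^+)^2\le8t\chi(x)$ for $x\le t$. Since $A_k$ is a contraction and $8\kappa t\le\frac14$, Lemma 7 bounds the light part by
$$G-\tfrac14\sum_k\operatorname{tr}\chi(K_k^0)+C\mathsf N.$$

For the heavy part, let
$$d_k(L)=\tfrac12\|L\Pi^\perp X_k\|^2-h(L\Pi^\perp X_k+Z|T),$$
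which is the conditional divergence of $L\Pi^\perp X_k+Z$ from $Z$. By (6), the heavy part is at most
$$\tfrac\lambda2\beta+\sum_k[\kappa d_k(A_k)-d_k(I)].$$
Mutual information is concave in the SNR, so $d_k(\sqrt\tau I)$ is convex in $\tau$. With data processing, this gives $d_k(A_k)\le\|A_k\|_{\rm op}^2d_k(I)$. The Gaussian entropy bound gives $d_k(I)\ge\frac12\operatorname{tr}\chi(K_k^1)$. So the heavy part is at most $\frac\lambda2\beta-\frac\sigma4\sum_k\operatorname{tr}\chi(K_k^1)$.

Since $\chi'$ is 1-Lipschitz, Taylor expansion about $K_k^0+K_k^1$ gives
$$\operatorname{tr}\chi(K_k)\le\operatorname{tr}\chi(K_k^0)+\operatorname{tr}\chi(K_k^1)+\|\Delta_k\Pi\|_F^2.$$
Combining these bounds with (12) and (20),
$$\Phi-G+\tfrac\sigma4\sum_k\operatorname{tr}\chi(K_k)\le Ct\beta.\tag{21}$$

*Step 9: Averaging over the threshold.* Let $x$ run over the eigenvalues of $K_1$ and $K_2$, with multiplicity. The heavy subspace has real dimension at most $2M\,\#\{x>t\}$. Hence $\beta\le(1+4M)\sum_{x>t}x$.

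The left side of (21) does not depend on $t$. Integrating against $dt/t$ over $[2\lambda,t_0]$ gives
$$\Big(\Phi-G+\tfrac\sigma4\sum_x\chi(x)\Big)\log\frac{t_0}{2\lambda}\le CM\sum_{x>2\lambda}x\min(x,1)\le32\,CM\sum_x\chi(x),$$
where the last step uses (4). If $\log(t_0/2\lambda)\ge128\,CM/\sigma$, then $\Phi\le G$. ∎

## V. Proofs of the Theorems

Given the state sequence, the two codewords are independent inputs to one block. Fano's inequality and Proposition 6, with constant $U_k$, show that a reliable code with policy $\underline p$ satisfies
$$R_1+R_2\le\frac{\mathbb E\,G}{n}+\sum_{k,s}\pi_s\nu_k(s)p_k(s)+o(1),\tag{22}$$
provided all $\nu_k(s)\ge1/(1+\lambda_0)$. The expectation is over the state counts $n_s$.

*Proof of Theorem 2:* Take $\epsilon_0=\lambda_0/16$. Concatenating blocks shows that the finite, nonnegative function $S_{\rm joint}$ is concave. Consider a sequence of reliable codes, and pass to a subsequence whose policies converge to $\underline p^0\in\mathcal P$. Choose a strictly positive $\underline p^1\in\mathcal P$ and $\delta\in(0,1)$. Let $(\pi_s\nu_k(s))$ be a supergradient of $S_{\rm joint}$ at $\underline p=\underline p^0+\delta\underline p^1$.

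To bound $\nu_k(s)$, take a nearly optimal block for $\underline p$. Repeat it and add silent uses until $n_s/N$ is arbitrarily close to $\pi_s$. By (5),
$$2\nabla_{K_k}R\succeq I-K_k-N_j-A_k^T(N_k+K_j)A_k.$$
So adding a multiple of $E_s$ to $K_k$ increases $R$ at rate at least $n_s-2e_s(K_1)-2e_s(K_2)$. The entries of $\underline p$ are at most $2\epsilon_0$. Hence $\nu_k(s)\ge1-8\epsilon_0\ge1/(1+\lambda_0)$.

For any block, put $N=\max_sn_s/\pi_s$. Definition (2) and the supergradient inequality give
$$G\le N\Big[S_{\rm joint}(\underline p)-\sum_{k,s}\pi_s\nu_k(s)p_k(s)\Big].$$
By ergodicity $\mathbb EN/n\to1$, so (22) gives $R_1+R_2\le S_{\rm joint}(\underline p)$. Since $\underline p/(1+\delta)\in\mathcal P$, concavity bounds this by $(1+\delta)\sup_{\mathcal P}S_{\rm joint}$. Let $\delta\to0$ and apply Proposition 1. ∎

*Proof of Theorem 3:* We first bound $R(K)$ for $K_1,K_2\preceq\lambda I$, with $\lambda\le\lambda_0$ small. All $O(\lambda)$ terms are uniform in the block size. For $0\preceq K',K''\preceq\lambda I$, a Schur complement gives
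$$\log\frac{\det(I+K')\det(I+K'')}{\det(I+K'+K'')}=-\log\det(I-FF^T)=(1+O(\lambda))\operatorname{tr}K'K'',\tag{23}$$
where $F=(I+K')^{-1/2}K'^{1/2}K''^{1/2}(I+K'')^{-1/2}$. Also, the second derivative of $2R$ in a direction $(H_1,H_2)$ is
$$-(1+O(\lambda))\big(\|H_1\|_F^2+\|H_2\|_F^2\big)-2\sum_{s,s'}\gamma_{ss'}\operatorname{tr}E_sH_1E_{s'}H_2.\tag{24}$$

*Part (b):* Choose $\tau\in(0,1)$ with $|\gamma_{ss'}-\tau\mu_s\mu_{s'}|<1$ for all $s\ne s'$. Put $m_{ss'}=\operatorname{tr}E_sK_1E_{s'}K_2$. With $D=\sum_s\mu_sE_s$,
$$\tau\sum_{s,s'}\mu_s\mu_{s'}m_{ss'}=\tau\operatorname{tr}K_1DK_2D\ge0.$$
Expand $2R$ about the part of $K$ that is block diagonal in the states. The linear term vanishes. Add the nonnegative quantity above and use (24) and the Cauchy-Schwarz inequality. For small $\lambda$,
$$2R(K)\le\sum_s\big[2R(K^{(s)})+\tau\mu_s^2m_{ss}\big],\qquad K_k^{(s)}=E_sK_kE_s .$$

If $\gamma_{ss}>1$, then (23) gives
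$$2R(K^{(s)})=\log\det(I+K_1^{(s)}+K_2^{(s)})-(\mu_s^2+O(\lambda))m_{ss},$$
so the $s$th summand is at most the log-determinant. If $\gamma_{ss}<1$, then $\mu_s=0$, and (24) shows that $R(K^{(s)})$ is concave. In both cases the bound is concave and invariant under common rotations of the state-$s$ coordinates. Averaging over these rotations gives
$$R(K)\le\sum_sn_s\,S_s\big(e_s(K_1)/n_s,\ e_s(K_2)/n_s\big),$$
and each $S_s$ is concave on $[0,\lambda]^2$.

Let $\epsilon_1=\lambda/8$. For $\underline p\in\mathcal P$, take $\nu_k(s)=\partial_kS_s(\underline p(s))$, which is at least $1-4\epsilon_1\ge1/(1+\lambda)$. Lemma 7 and concavity give
$$G\le\sum_sn_s\Big[S_s(\underline p(s))-\sum_k\nu_k(s)p_k(s)\Big].\tag{25}$$
Substituting in (22) proves $C_{\rm sum}\le S_{\rm sep}$, and $S_{\rm sep}$ is achievable.

*Part (a):* Both classes of schemes achieve $S_{\rm sep}$. For blocks with a single state, (25) needs no condition on pairs. Applying it to each sub-channel bounds separable coding.

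One of the HK constraints [4] is
$$R_1+R_2\le\sum_kI(X_k,U_j;Y_k|U_k,Q,\mathbf H).$$
Fix the time-sharing variable $Q$ and the state. Then
$$I(X_k,U_j;Y_k|U_k)\le I(X_k;Y_k|U_1,U_2)+I(U_j;V_j).$$
Apply (3) and (25) to a single channel use, with $\underline p$ the policy of the scheme. Averaging over $(Q,\mathbf H)$ gives the bound $S_{\rm sep}$.

*Part (c):* Pair one use of state $s$ with one use of state $s'$. The users send independent unit-variance Gaussian symbols along $\sqrt\delta(\sqrt{q_s},\sqrt{q_{s'}})$ and $\sqrt\delta(\sqrt{q_s},-\sqrt{q_{s'}})$. The sum-rate per pair is
$$2\delta(q_s+q_{s'})-\delta^2\big[(q_s+q_{s'})^2+(a_sq_s-a_{s'}q_{s'})^2+(b_sq_s-b_{s'}q_{s'})^2\big]+O(\delta^3).$$
On the other hand,
$$S_s(\delta q_s,\delta q_s)=2\delta q_s-\delta^2\big(1+\min(\gamma_{ss},1)\big)q_s^2+O(\delta^3),$$
and $S_{\rm sep}$ is attained at full power. Pairing therefore gains
$$\delta^2\big[2(\gamma_{ss'}-1)q_sq_{s'}-\mu_s^2q_s^2-\mu_{s'}^2q_{s'}^2\big]+O(\delta^3).$$
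The bracket is positive for suitable $q_s,q_{s'}>0$ because $\gamma_{ss'}-1>\mu_s\mu_{s'}$. Pair a positive fraction of the uses, and code separately on the rest. ∎

*Proof of Theorem 4:* Put $q=q_1+q_2$.

*Achievability:* Over a pair of states, send Gaussian symbols of power $q$ along the unit vectors
$$\mathbf v_\pm=(\sqrt{a_2},\ \pm\sqrt{a_1})/\sqrt{a_1+a_2}.$$
Since $\mathbf v_+^T\operatorname{diag}(a_1,a_2)\mathbf v_-=0$, each receiver removes all interference by projecting onto its own vector. The sum-rate is $\log(1+q)$ per use, and each user's SNRs in the two states are $(a_2,a_1)\,q/(a_1+a_2)$. Time division at power $q$ achieves the same sum-rate with SNRs $(q/2,q/2)$. A mixture of the two schemes meets the budgets $(q_1,q_2)$.

*Converse:* Let $K_1,K_2\preceq\lambda I$. List the eigenvalues $x_i$ of $K_1$ in decreasing order and the eigenvalues $x_i'$ of $K_2$ in increasing order. Here $A_1=A_2=A\succeq a_1I$, so the trace rearrangement inequality gives $\operatorname{tr}K_1AK_2A\ge a_1^2\sum_ix_ix_i'$. Since $2a_1^2>1$, (23) implies, for small $\lambda\le\lambda_0$,
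$$2R(K)\le\sum_i\big[\log(1+x_i)+\log(1+x_i')-x_ix_i'\big]\le\sum_i\log(1+x_i+x_i').$$
Take $\epsilon_2\le\lambda/2$ and $\nu_k(s)=1/(1+q)$. By Lemma 7, $G\le n[\log(1+q)-q/(1+q)]$. Then (22) gives $C_{\rm sum}\le\log(1+q)$.

*Comparison:* Decrease $\epsilon_2$ so that Theorem 3(a) applies under both constraints. In (a), $S_{\rm sep}=\frac12\sum_s\log(1+2q_s)$, which is less than $\log(1+q)$ by strict concavity. In (b), the policy $p_k(s)=q_s$ meets the budgets with equality and satisfies the waterfilling condition $1+p_1(s)+p_2(s)=|h_{k,k}(s)|^2$. So $S_{\rm sep}$ is unchanged, while $\log(1+q)$ remains achievable. ∎

## VI. Concluding Remarks

For balanced finite-state UW IFCs at sufficiently low SNR, neither common messages nor non-Gaussian inputs are needed to achieve the sum-capacity. Correlating code symbols across fading states suffices, and in some channels it achieves rates that no single-letter HK scheme can. We do not know whether the balance condition can be removed, or whether the threshold can be made independent of the number of states. Continuous fading laws, hybrid IFCs, and a finite-dimensional form of (2) are not addressed here.
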